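# Competition, hidden information, and sparse coding after early LTP in monotone chains of dendritic spines

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much does a long dendrite still know about a stimulus when its memory trace sinks into noise? We study this question for the exact master equation of the Karbowski–Urban model on a ring of $N$ coupled spines. We assume that the intrinsic rates are stochastically monotone and that the unstimulated dendrite relaxes at a positive exponential rate $\lambda$. We use neither detailed balance nor an expansion in the coupling. A random fraction $p$ of the spines is stimulated, with $p$ bounded away from 1 and polynomially larger than $N^{-1/2}$.

If neighboring spines cooperate, the remaining information is $p^{-1}N^{o(1)}$, whatever the strength of the coupling or of the stimulus. If they compete, and the stimulus decays at a rate above $\lambda$, it is larger by a positive power of $N$. For an explicit family of rates we find the exponent at every nonzero coupling. In that family, strong competition and a short stimulus make dense stimulation leave more information per unit of total energy than sparse stimulation.

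## 1. Introduction.

The lifetime of a synaptic memory is usually defined as the time at which a signal-to-noise ratio falls to one (Fusi et al 2005). Karbowski and Urban (2024) applied this definition to the mean state of a chain of interacting spines after long-term potentiation (LTP). They also computed the Kullback–Leibler information $I$ present at that time. Using a pair approximation, they found numerically that $I$ is largest for negative cooperativity and peaks when few spines are stimulated. This raises a question. Does the end of the memory trace mean that the dendrite has forgotten, or can an unbounded amount of information remain?

The closest rigorous results concern mixing times. In the Ising chain, different spatial modes relax at different rates (Glauber 1963). A typical random initial state is forgotten as slowly as the worst one, while the alternating state is forgotten faster (Lubetzky and Sly 2016, 2021). Caddeo and Lubetzky (2025) treated all initial states of the noisy voter model, and Sly and Yang (2026) located the mixing time of the high-temperature Potts model through its magnetization. These results rest on a duality with random walks, or on weak coupling and an explicit equilibrium state. Spine chains generally have no such duality, and their stationary distribution is unknown.

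The present study goes beyond that work in three ways, under the two assumptions of Section 2.3. First, it shows that competition always makes the mean state relax strictly faster than the dendrite as a whole (Theorem 1). Second, it gives the decay exponent of the information in the full distribution (Theorem 2). Third, for $p$ as in the abstract, it obtains the law

$$I=\frac1p\,(p^2N)^{1-\rho}\,N^{o(1)},$$

where $\rho\le1$ is a ratio of two decay rates (Theorem 3). The right side is always a lower bound. We prove equality for cooperating spines, for competing spines when the stimulus is not too short (apart from isolated durations), and for all stimuli in an explicit family of rates.

## 2. Model of interacting spines.

### 2.1. Spine states and transition rates.

An even number $N$ of spines lie on a ring. Spine $i$ has state $s_i\in\{0,\dots,q-1\}$, where $q\ge2$. Karbowski and Urban take $q=4$ and an open chain. The normalized spine sizes satisfy $0=h(0)<\dots<h(q-1)=1$, and we put $h_i=\frac12[h(s_{i-1})+h(s_{i+1})]$. Spine $i$ jumps from $s'$ to $s$ at rate

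$$
w_{s,s'}=\begin{cases}v_{s,s'}(1+\gamma h_i)(1+2a_if(t)),& s>s',\\ v_{s,s'}(1-\gamma h_i),& s<s'.\end{cases}\tag{1}
$$

Here $v_{s,s'}>0$ and $0<|\gamma|<1$. Spines *cooperate* if $\gamma>0$ and *compete* if $\gamma<0$. The stimulus is $f(t)=A(e^{-t/\tau_1}-e^{-t/\tau_2})$ for $t\ge0$, with $A>0$ and $\tau_1>\tau_2>0$. We write $\beta=1/\tau_1$. For $t\le0$ we have $f=0$, and the system has its stationary distribution $\pi$.

The pattern $a$ has independent entries $a_i\in\{0,1\}$ with mean $p$, and $n=\sum_ia_i$. We let $N\to\infty$ with

$$pN=N^{\kappa+o(1)},\qquad 0<\kappa\le1,\qquad \limsup p<1,$$

and with all other parameters fixed.

### 2.2. Memory trace and information gain.

For a given pattern, let $P_t$ be the distribution at time $t$ and $\langle\cdot\rangle_t$ its average. Put

$$S=\sum_js_j,\qquad \delta_j(t)=\langle s_j\rangle_t-\langle s_j\rangle_0,\qquad \Delta(t)=\sum_j\delta_j(t).$$

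The memory trace, memory time and information gain are

$$
MT(t)=\frac{\Delta(t)}{\sqrt{\mathrm{Var}_tS}},\qquad T=\sup\{t:|MT(t)|\ge1\},\qquad I=\mathrm{KL}(T),
$$

where $\mathrm{KL}(t)=\mathrm{KL}(P_t\|\pi)$. Thus $T$ is counted from the onset of stimulation, and the trace never rises above the noise afterwards.

### 2.3. Assumptions.

Let $U_t$ be the unstimulated semigroup acting on functions. On the infinite line define

$$
M(t)=\sup\sum_j|U_ts_j(y)-U_ts_j(x)|,\qquad M_0(t)=\sup\Big|\sum_j\big[U_ts_j(y)-U_ts_j(x)\big]\Big|.
$$

The suprema run over configurations $x,y$ differing by one unit at one spine. Set

$$\lambda=-\limsup_{t\to\infty}\frac{\ln M(t)}t,\qquad \lambda_0=-\limsup_{t\to\infty}\frac{\ln M_0(t)}t\in[\lambda,\infty].$$

These are the relaxation rates of the dendrite and of its mean state. We also put $\mu=\min(\lambda,\beta)$ and $\mu_0=\min(\lambda_0,\beta)$. We assume throughout:

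**(M) Monotonicity.** For every $k$, the sum $\sum_{l\ge k}v_{l,s}$ is nondecreasing in $s<k$, and $\sum_{l\le k}v_{l,s}$ is nonincreasing in $s>k$.

**(F) Forgetting.** $\lambda>0$.

Appendix A verifies both assumptions in two cases. The first is the family

$$v_{s,s'}=\frac{v}{|s-s'|},\qquad h(s)=\frac{s}{q-1},\tag{2}$$

for all $q$ and $|\gamma|<1$. Here $\lambda=v(2-|\gamma|)$ and $\lambda_0=v(2-\gamma)$. The second consists of the empirical sizes and rates of Karbowski and Urban, with the single rate $v_{0,3}$ lowered from $0.022$ to $0.015\ \mathrm{min}^{-1}$, for $-1<\gamma\le2/3$.

### 2.4. Coupling of trajectories.

Positive constants $c,C$ may depend on fixed parameters, but not on $N$, the pattern or time. We write $\asymp$ for two-sided bounds with such constants.

Fix a large $\Lambda$. Spine $i$ receives Poisson growth marks at rate $\Lambda(1+2a_if)$ and shrinkage marks at rate $\Lambda$. At a growth mark it moves from $s'$ to $s>s'$ with probability $v_{s,s'}(1+\gamma h_i)/\Lambda$, and otherwise stays. Shrinkage marks act analogously. Each mark carries a uniform label, and the new state is the corresponding quantile. All copies of the system use the same marks. This construction has three standard properties (see Liggett 1985).

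*Order.* Let $\sigma_i=1$ if $\gamma>0$, and $\sigma_i=(-1)^i$ if $\gamma<0$. Write $x\preceq y$ when $\sigma_i(y_i-x_i)\ge0$ for all $i$. By (M), the new state at a mark is nondecreasing in the old state and in $\gamma h_i$. Hence every mark preserves $\preceq$.

*Finite speed.* A *path of length $r$* is a sequence of marks at $r$ consecutive spines at increasing times. Influence cannot travel distance $r$ without one. From a given spine, such a path occurs within time $t$ with probability at most $2(Ct)^r/r!$.

*Positivity.* At any time, any prescribed states of $k$ spines have probability at least $c^k$. It suffices that each of them receives exactly one suitable mark in the last unit of time.

An *edge* $e=(x,y)$ is a pair $x\preceq y$ with $\|x-y\|=\sum_j|x_j-y_j|=1$. Put

$$\nabla_eF=F(y)-F(x),\qquad |F|_1=\sup_e|\nabla_eF|,\qquad G=\sum_j\sigma_js_j.$$

On the line, $S$ and $G$ are formal sums, and we use only their increments. For copies $X,Y$ started from the ends of $e$, order preservation gives $\nabla_eU_tG=\mathbb E\|X_t-Y_t\|$. Therefore

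$$M(t)=|U_tG|_1,\qquad M_0(t)=|U_tS|_1,\qquad |U_tF|_1\le M(t)|F|_1.\tag{3}$$

The same relations hold on rings and for the stimulated propagator $U^a_{\tau,t}$.

In particular, $M$ is submultiplicative. Choose $u$ with $M(u)\le1/4$. By finite speed, its analogue on every sufficiently long even ring, of length $L$, satisfies $M_L(u)\le1/2$. On such rings, for all $t$,

$$M_L(t)\le Ce^{-ct},\qquad \mathbb P\big(s_j(t)\text{ depends on the initial configuration}\big)\le Ce^{-ct}.\tag{4}$$

For the second bound, compare the largest and smallest configurations for $\preceq$. Their expected distance at time $t$ is at most $qLM_L(t)$, and their joint law is invariant under shifts by two.

## 3. Derivation of the relaxation rates.

In this section we work on the line. Let superscripts denote raising a spine by one unit, and define

$$|F|_2=\sup_{i\ne j,\;x}|i-j|^2\,|F(x^{ij})-F(x^i)-F(x^j)+F(x)|.$$

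**Theorem 1.** *Assume (M) and (F). Uniformly in edges $e$ and $t\ge0$,*

$$\nabla_eU_tG\asymp e^{-\lambda t},\qquad |U_tG|_2\le Ce^{-\lambda t}.\tag{5}$$

*Moreover, $\lambda_0=\lambda$ if $\gamma>0$, and $\lambda_0>\lambda$ if $\gamma<0$.*

We combine a two-norm inequality in the manner of Doeblin and Fortet (1937) with a Perron–Frobenius argument. For finite monotone chains, Salez (2023) related contraction to the spectral gap. Here we need constants that do not depend on the size of the system. In the next two lemmas, $F$ is a linear combination of functions $U_tG$ and $U_tS$.

**Lemma 1.** *We have $|U_uF|_2\le4M(u)^2|F|_2+C_u|F|_1$, with $C_u$ locally bounded in $u$.*

*Proof.* Let $d=|i-j|$. For $d<8$ use (3). Otherwise, run four copies from $x,x^i,x^j,x^{ij}$. Let $\mathcal E_i$ be the event that, up to time $u$, the open ball of radius $d/2$ about $i$ contains no path of length $\lceil d/8\rceil$. Define $\mathcal E_j$ likewise.

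On $\mathcal E_i\cap\mathcal E_j$ the final configurations have the form

$$X,\quad X+\xi_i,\quad X+\xi_j,\quad X+\xi_i+\xi_j,$$

and the supports of $\xi_i,\xi_j$ are at least $d/2$ apart. Telescoping bounds the second difference of $F$ by $4d^{-2}|F|_2\|\xi_i\|\|\xi_j\|$. The variables $\|\xi_i\|1_{\mathcal E_i}$ and $\|\xi_j\|1_{\mathcal E_j}$ depend on marks in disjoint balls, and each has mean at most $M(u)$. This gives the first term.

On the complement, bound the second difference by $|F|_1$ times the sum of the two distances caused by raising $i$. By finite speed, these distances have bounded second moments, and the complement has probability at most $C_ud^{-4}$. The Cauchy–Schwarz inequality gives the second term. ∎

**Lemma 2.** *For every $u,K>0$ there is $c>0$ with the following property. If $\nabla_eF\ge0$ on all edges and $|F|_2\le K|F|_1$, then $\nabla_eU_uF\ge c|F|_1$ on all edges.*

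*Proof.* Let $e$ be located at spine $i$. Choose $e^*=(x^*,y^*)$ with $\nabla_{e^*}F\ge\frac34|F|_1$. Since $F$ is invariant under shifts by two, we may place $e^*$ at $j\in\{i+1,i+2\}$.

By finite speed, increments of $F$ are continuous in the configuration. Altering the spines farther than $r$ from $j$ therefore changes $\nabla_{e^*}F$ by at most $2q|F|_2/r$. Fix $r\ge8qK$. Then every edge at $j$ whose lower end agrees with $x^*$ within distance $r$ has increment at least $\frac12|F|_1$.

Run $X\preceq Y$ from $e$. We claim that, with probability at least $c$, the configuration $X_u$ agrees with $x^*$ on this ball and differs from $Y_u$ at $j$.

Suppose first that $j=i+1$. One mark brings spine $j$ of $X$ to the state $x_j^*$. If the copies still agree at $j$, the rate of moving in direction $\sigma_j$ is larger in $Y$ by a fixed amount. This holds because they differ at $i$ and $\gamma\ne0$. A further mark can thus move $Y$ alone. Finally, one mark at each other spine of the ball brings $X$ to $x^*$ there.

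For $j=i+2$, first pass the disagreement to $i+1$ in the same way. We have prescribed a bounded number of marks, with no others nearby, which proves the claim.

On this event, join $X_u$ to $Y_u$ by an increasing chain of edges beginning at $j$. It gives $F(Y_u)-F(X_u)\ge\frac12|F|_1$. Off the event, this difference is nonnegative. ∎

*Proof of Theorem 1.* The function $m(t)=\inf_e\nabla_eU_tG$ is supermultiplicative and at least $e^{-2\Lambda t}$. As $M$ is submultiplicative, we get $m(t)\le e^{-\lambda t}\le M(t)=e^{-\lambda t+o(t)}$. By (F), we can fix $u$ such that

$$4M(u)^2\le\theta/2,\qquad\text{where }\theta=e^{-\lambda u}.$$

Write $G_k=U_{ku}G$ and $b_k=M(ku)\theta^{-k}\ge1$. Since $|G|_2=0$, iterating Lemma 1 gives

$$|G_k|_2\le C\theta^k\max_{l\le k}b_l.$$

Whenever $b_k=\max_{l\le k}b_l$, Lemma 2 applies to $G_k$ and yields $cM(ku)\le m((k+1)u)\le\theta^{k+1}$. All record values of $b_k$ are therefore bounded, and so is the whole sequence.

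It follows that $|G_k|_2\le C\theta^k\le C|G_k|_1$ for every $k$. Lemma 2 now gives $m((k+1)u)\ge c\theta^k$. This proves (5) at multiples of $u$. Intermediate times follow from (3), supermultiplicativity and Lemma 1.

If $\gamma>0$, then $S=G$ and $\lambda_0=\lambda$. Let $\gamma<0$ and $S_k=U_{ku}S$. Let $c_1,C_1$ be the lower and upper constants in (5), and put $K=4C_uC_1/\theta$. We show by induction that, for some $\zeta\in[\frac34,1)$,

$$|\nabla_eS_k|\le\zeta^k\nabla_eG_k\ \text{ for all }e,\qquad |S_k|_2\le K(\zeta\theta)^k.\tag{6}$$

Both bounds hold for $k=0$. Lemma 1 gives

$$|S_{k+1}|_2\le(\theta K/2+C_uC_1)(\zeta\theta)^k\le K(\zeta\theta)^{k+1}.$$

Next, the functions $F^\pm=\zeta^kG_k\pm S_k$ have nonnegative increments, and $|F^\pm|_2\le(C_1+K)(\zeta\theta)^k$. A shift by one spine preserves $S_k$ but reverses $\preceq$. Hence, for either sign, some edge has $\pm\nabla_eS_k\ge0$, and so $|F^\pm|_1\ge c_1(\zeta\theta)^k$. By Lemma 2,

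$$\nabla_eU_uF^\pm\ge c_2(\zeta\theta)^k\ge(c_2/C_1)\,\zeta^k\,\nabla_eG_{k+1},$$

with $c_2$ independent of $k$ and $\zeta$. The choice $\zeta=\max(\frac34,1-c_2/C_1)$ closes the induction. Thus $\lambda_0\ge\lambda+u^{-1}\ln(1/\zeta)>\lambda$. ∎

## 4. Derivation of the response to stimulation.

We return to the ring and fix any $B>0$. For $t\le B\ln N$, finite speed shows that first and second differences of $U_tG$ and $U_tS$ agree with their values on the line, up to errors smaller than every power of $N$. So (5) holds on the ring in this range. So does $|U_tS|_1\le Ce^{-\lambda't}$, for each fixed $\lambda'<\lambda_0$.

Let $K_i$ be the part of the unstimulated generator that contains the upward jumps of spine $i$, and let $K^a=\sum_ia_iK_i$. Duhamel's formula reads

$$U^a_{\tau,t}F-U_{t-\tau}F=\int_\tau^t2f(t')\,U^a_{\tau,t'}K^aU_{t-t'}F\,dt'.\tag{7}$$

In particular,

$$\Delta(t)=\int_0^t2f(\tau)\sum_ia_i\langle K_iU_{t-\tau}S\rangle_\tau\,d\tau.\tag{8}$$

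Define $\psi(t)=\int_0^tf(\tau)e^{-\lambda(t-\tau)}d\tau$. For fixed $t_0>0$ and $t\ge t_0$,

$$ce^{-\mu t}\le\psi(t)\le C(1+t)e^{-\mu t}.$$

Let $D_i$ denote the change caused by switching $a_i$ from 0 to 1.

**Lemma 3.** *For every pattern and $t\le B\ln N$,*

$$\sigma_i\sigma_jD_i\delta_j\ge0,\qquad\sum_j|D_i\delta_j|\asymp\psi(t),\qquad|\delta_j|\le C\psi(t),\qquad\mathrm{Var}_tS\asymp N.$$

*The lower bound on the variance holds for all $t$.*

*Proof.* We first show that stimulation does not change the relaxation rate:

$$\nabla_eU^a_{\tau,t}G\asymp e^{-\lambda(t-\tau)}\qquad(0\le\tau\le t).\tag{9}$$

On an edge at $j$, the increment of $K_iF$ is at most $C|F|_1$ if $|i-j|\le1$, and at most $C|F|_2|i-j|^{-2}$ otherwise. Hence $|K^aF|_1\le C(|F|_1+|F|_2)$. By (3), (5) and (7),

$$|U^a_{\tau,t}G-U_{t-\tau}G|_1\le C\int_\tau^tf(t')\,|U^a_{\tau,t'}G|_1\,e^{-\lambda(t-t')}dt'.$$

Since $f$ is integrable, Gronwall's inequality gives the upper bound in (9). The right side is then at most $Ce^{-\lambda(t-\tau)}\int_\tau^\infty f$. This gives the lower bound once $\tau$ exceeds a constant. An earlier disagreement survives until that constant time with probability at least $c$, so (9) holds throughout.

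An extra growth mark at $i$ moves the configuration up in $\preceq$ if $\sigma_i=1$, and down otherwise. This proves the first assertion. Duhamel's formula for the two patterns then gives

$$\sum_j|D_i\delta_j|=\int_0^t2f(\tau)\,\big\langle\sigma_iK_iU^{a}_{\tau,t}G\big\rangle_\tau\,d\tau,$$

with $a_i=0$ in the propagator and $a_i=1$ in the average. By (9) and positivity, the average is $\asymp e^{-\lambda(t-\tau)}$. This proves the second assertion.

By the first assertion, the extreme values of $\delta_j$ occur at the patterns $a_i=1_{\{\sigma_i=1\}}$ and $a_i=1_{\{\sigma_i=-1\}}$. Both have period two and satisfy $\sum_j|\delta_j|\le CN\psi$. This proves the third.

Finally, the martingale $\tau\mapsto U^a_{\tau,t}S(X_\tau)$ gives

$$\mathrm{Var}_tS=\int_{-\infty}^t\Big\langle\sum_yw(x\to y)\,\big[U^a_{\tau,t}S(y)-U^a_{\tau,t}S(x)\big]^2\Big\rangle_\tau d\tau.$$

This is at most $CN$, by (4) and (9). Over a short time, a one-unit disagreement remains unchanged with probability near one, and its size has bounded second moment. So there is $t_1>0$ such that

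$$U^a_{\tau,t}S(x^i)-U^a_{\tau,t}S(x)\ge\tfrac12\qquad\text{whenever }t-\tau\le t_1.\tag{10}$$

Every spine jumps at rate at least $c$. The last $t_1$ units of time therefore contribute at least $cN$ to the variance. ∎

## 5. Derivation of information gain at all times.

**Theorem 2.** *Assume (M) and (F), and fix $t_0,B>0$. With probability tending to one over the pattern, uniformly for $t_0\le t\le B\ln N$,*

$$\mathrm{KL}(t)=pN\,e^{-2\mu t}\,N^{o(1)}.\tag{11}$$

*The Shannon mutual information between the pattern and the configuration at time $t$ obeys the same formula.*

The relative entropy of the stimulated marks on $[t',t]$, with respect to the unstimulated marks, is

$$n\Lambda\int_{t'}^t\big[(1+2f)\ln(1+2f)-2f\big]\le Cn\int_{t'}^tf^2.$$

By data processing,

$$\mathrm{KL}(t)\le\mathrm{KL}(t')+Cn\int_{t'}^tf^2,\qquad\text{and so}\quad\mathrm{KL}(t)\le Cn.\tag{12}$$

### 5.1. Lower bound.

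**Lemma 4.** *On any sufficiently long even ring, let $F=\sum_jc_js_j$ with $|c_j|\le1$. For the unstimulated process started from a fixed configuration, at any time, and also in the stationary state,*

$$\ln\mathbb Ee^{F-\mathbb EF}\le C\sum_jc_j^2.$$

*Proof.* By (4) and finite speed, a change at $i$ affects $j$ after time $\tau$ with probability at most $Ce^{-c\tau-c|i-j|}$. Consider the martingale of conditional expectations of $F(X_t)$. A jump of spine $i$ at time $t-\tau$ changes it by at most

$$J_i(\tau)=Ce^{-c\tau}\sum_je^{-c|i-j|}|c_j|\le C.$$

The exponential supermartingale bounds the left side by $C\int_0^\infty\sum_i(e^{J_i}-1-J_i)\,d\tau$. This is at most $C\int_0^\infty\sum_iJ_i^2\,d\tau\le C\sum_jc_j^2$, by Young's inequality. Let $t\to\infty$ for the stationary state. ∎

Apply $\mathrm{KL}(t)\ge\langle F\rangle_t-\ln\pi(e^F)$ with $c_j$ a small multiple of $\delta_j$. A statistic of this kind was used by Lubetzky and Sly (2021). We obtain

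$$\mathrm{KL}(t)\ge cQ(t),\qquad Q=\sum_j\delta_j^2.$$

Let $\mathbb E_a$ denote the average over patterns. The sign of $D_i\delta_j$ does not depend on the pattern, so Lemma 3 gives $\sum_j|\mathbb E_aD_i\delta_j|\ge c\psi$. By finite speed, spines with $|i-j|>\ln^2N$ contribute negligibly to this sum. Bessel's inequality for the independent variables $a_i$, followed by Cauchy–Schwarz, gives

$$\mathbb E_aQ\ge p(1-p)\sum_{i,j}(\mathbb E_aD_i\delta_j)^2\ge c\,pN\psi^2/\ln^2N.$$

Lemma 3 also gives $|D_iQ|\le C\psi^2$. By the Efron–Stein inequality,

$$\mathrm{Var}_aQ\le p(1-p)\sum_i\mathbb E_a(D_iQ)^2\le CpN\psi^4.$$

Thus $Q\ge\frac12\mathbb E_aQ$, except with probability $C\ln^4N/(pN)$. With probability tending to one, this holds at all points of a time grid of spacing $\ln^{-3}N$, and also $n\asymp pN$. Applying (12) between $t$ and the next grid point loses at most $Cn\psi^2\ln^{-3}N$. This proves the lower bound in (11).

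For the mutual information, choose for each $i$ a spine $j$ with $|\mathbb E_aD_i\delta_j|\ge c\psi/\ln^2N$. By Pinsker's inequality, $s_j(t)$ carries information at least $cp\psi^2/\ln^4N$ about $a_i$. Since the $a_i$ are independent, the information about $a$ is at least the sum over $i$.

### 5.2. Upper bound.

We prove $\mathrm{KL}(t)\le ne^{-2\mu t}N^{o(1)}$ uniformly over all patterns. This also bounds the mutual information, which is at most $\mathbb E_a\mathrm{KL}(t)$. The reduction to short rings adapts the update-support method of Lubetzky and Sly (2013). They use a logarithmic Sobolev inequality on the short rings. We use instead the following lemma, proved in Appendix B.

**Lemma 5.** *Fix $\varepsilon,B>0$. Consider an even ring of length $L\asymp\ln N$ on which $M_L(t)\le Ce^{-\lambda t}$ for $t\le B\ln N$. Let $g_t$ be the density of its stimulated distribution with respect to its stationary one. For every pattern and $\varepsilon\ln N\le t\le B\ln N$,*

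$$\|g_t-1\|_\infty\le CN^{2\varepsilon}\psi(t).$$

Fix a small $\varepsilon>0$. For $t\le2\varepsilon\ln N$, (12) gives the claim up to a factor $CN^{4\mu\varepsilon}$. Otherwise, put $t'=t-\varepsilon\ln N$, and assume $n\ge1$.

Choose $K>2\lambda B+5$. By (4), there is $B'\ge B$ such that, on every sufficiently long even ring of length at most $N$, all unstimulated copies merge within time $B'\ln N$, except with probability $N^{-K}$. Then choose an even $r\asymp\ln N$ such that, on these rings, a path of length $r/2$ occurs within time $2B'\ln N$ with probability at most $N^{-K}$. Even rings of length $L\ge2r$ with $L\asymp\ln N$ satisfy the hypothesis of Lemma 5.

*Step 1: few spines matter.* The marks in $[t',t]$ define a map from the configuration at $t'$ to the configuration at $t$. Let $V$ be the set of coordinates on which this map depends. The chain rule and data processing give

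$$\mathrm{KL}(t)\le Cn\int_{t'}^tf^2+\mathbb E\,\mathrm{KL}\big(P_{t'}|_V\,\big\|\,\pi|_V\big),\tag{13}$$

where $\mathbb E$ averages over the stimulated marks.

Divide the ring into cells of even lengths between $2r$ and $4r$. Call a cell *active* if there is no path of length $r/2$ within distance $2r$ of it, and some spine within distance $r$ of it has a final state that depends on the configuration at $t'$. This event involves only marks within distance $2r$ of the cell. Its probability is at most

$$Cr\big(N^{-c\varepsilon}+e^{-\beta t'}\big)\le N^{-c'\varepsilon}.$$

The first term comes from (4), and the second from the chance of an extra stimulus mark.

If there is no path of length $r/2$ anywhere, every cell meeting $V$ is active. The events for every fourth cell are independent. So, except with probability $CN^{-K}$, every run of cells meeting $V$ has length bounded by a constant depending on $\varepsilon$ and $K$. The exceptional event contributes at most $CN^{1-K}$ to (13), because $\pi\ge c^N$.

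Otherwise, cut each cell that misses $V$ after its first $r$ spines. This divides the ring into arcs $W$ of even lengths between $2r$ and $C\ln N$. The set $V$ avoids the $r$ spines at either end of each arc.

*Step 2: comparison with short rings.* Fix such a set $V$, and close each arc into a ring. Let $\pi_W$ be its stationary distribution, and $g_W\pi_W$ its stimulated distribution at time $t'$.

Use one family of unstimulated marks on $(-\infty,0]$ to construct $Y\sim\pi$ and independent $Z_W\sim\pi_W$, by coupling from the past (Propp and Wilson 1996). Let $\mathcal G_W$ be the event that, during the last $B'\ln N$ units of time, the short ring merges and has no path of length $r/2$. This event depends only on marks in $W$ and fails with probability at most $2N^{-K}$. On it, $Y=Z_W$ on $V\cap W$.

The same coupling, continued with stimulation up to $t'$, shows that $P_{t'}$ and $\bigotimes_Wg_W\pi_W$ have marginals on $V$ within $CN^{1-K}$ in total variation.

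Now reweight the unstimulated marks by $\prod_Wg_W(Z_W)$, and let $\nu$ be the resulting law of $Y|_V$. The arcs remain independent, and $g_W\le N$ by Lemma 5. Each $\mathcal G_W$ therefore fails with probability at most $2N^{1-K}$. Hence the total variation distance $\eta$ between $\nu$ and $P_{t'}|_V$ is at most $CN^{2-K}$.

At most $n$ arcs contain a stimulated spine, and $g_W=1$ on the others. Data processing and Lemma 5 give

$$\mathrm{KL}(\nu\,\|\,\pi|_V)\le\sum_W\|g_W-1\|_\infty^2\le CnN^{4\varepsilon}\psi(t')^2.$$

The entropies of two laws on at most $q^N$ points, at distance $\eta$, differ by at most $\eta N\ln q$ plus the binary entropy of $\eta$ (Audenaert 2007). Also $0\le-\ln\pi|_V\le CN$. So replacing $\nu$ by $P_{t'}|_V$ costs at most $CN^{3-K}$.

Inserting these bounds in (13) gives

$$\mathrm{KL}(t)\le Cn\,N^{(4+2\mu)\varepsilon}(\ln N)^2e^{-2\mu t}.$$

Since $\varepsilon$ is arbitrary, Theorem 2 follows. ∎

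## 6. Results on the information that outlasts the memory trace.

### 6.1. Information gain at the memory time.

Let $\rho=\mu/\mu_0$ and

$$\alpha=(1-\kappa)+(1-\rho)(2\kappa-1).\tag{14}$$

By Theorem 1, $\rho<1$ exactly when $\gamma<0$ and $\lambda\tau_1<1$.

**Theorem 3.** *Assume (M), (F) and $\frac12<\kappa\le1$. With probability tending to one, $I\ge N^{\alpha-o(1)}$. Moreover, $I=N^{\alpha+o(1)}$ in each of the following cases:*

*(a) $\gamma>0$;*

*(b) $\gamma<0$ and $1/\tau_1<\lambda_0$, provided $1/\tau_1$ avoids a set with no accumulation point below $\lambda_0$;*

*(c) the rates are given by (2).*

*Proof.* By (4) and (8), $|\Delta(t)|\le CNe^{-ct}$ for all $t$. Since $\mathrm{Var}_tS\ge cN$, we have $T\le B\ln N$ for some $B$. By (8) and (10), $\Delta(t_1)\ge cn\gg\sqrt N$, so $T\ge t_1$. Theorem 2 therefore applies at time $T$.

For $t\le B\ln N$, Eq. (8) gives

$$|\Delta(t)|\le n\,e^{-\mu_0t}N^{o(1)}.\tag{15}$$

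The noise is $\asymp\sqrt N$, so

$$T\le\frac{\kappa-\frac12+o(1)}{\mu_0}\,\ln N.\tag{16}$$

Substituting in (11) proves the lower bound on $I$. For equality in (16), and hence in the theorem, it suffices to reverse (15) at times of order $\ln N$.

In case (a), $S=G$. Then (5), (8) and positivity give $\Delta\asymp n\psi$.

In case (c), $U_tS=e^{-\lambda_0t}S+\text{const}$. Hence $\Delta\asymp n\int_0^tf(\tau)e^{-\lambda_0(t-\tau)}d\tau$.

In case (b), let $\pi_\infty$ be the stationary distribution on the line, and define

$$\chi(z)=\int_0^\infty e^{z\tau}\,\pi_\infty(K_0U_\tau S)\,d\tau.$$

This function is analytic on $(-\infty,\lambda_0)$. By (10), it is positive for sufficiently negative $z$. Its zeros thus have no accumulation point below $\lambda_0$.

By (4) and finite speed, any bounded group of spines is determined, with probability close to one, by nearby recent marks. Since $f\to0$, the local marginals of $P_t$ converge to those of $\pi_\infty$ as $t,N\to\infty$, uniformly in position and pattern. For fixed $\tau$, the function $K_iU_\tau S$ is uniformly approximated by local functions. Therefore

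$$\langle K_iU_\tau S\rangle_{t-\tau}\to\pi_\infty(K_0U_\tau S).$$

In (8), replace $\tau$ by $t-\tau$ and divide by $ne^{-\beta t}$. The integrand is dominated by $Ce^{-(\lambda'-\beta)\tau}$, for any $\lambda'\in(\beta,\lambda_0)$. Dominated convergence yields

$$\Delta(t)=2An\,e^{-\beta t}\,[\chi(\beta)+o(1)].$$

Here $\mu_0=\beta$, so this reverses (15) whenever $\chi(\beta)\ne0$. ∎

### 6.2. Hidden information requires competition and a short stimulus.

Take $p$ fixed, so that $\kappa=1$ and $\alpha=1-\rho$. The exceptional set in (b) has only finitely many points in $(0,\lambda]$. Theorem 3 thus gives a sharp criterion.

**Corollary.** *Assume (M) and (F), and fix $0<p<1$. If $\gamma<0$ and $\lambda\tau_1<1$, then $I$ grows at least as a positive power of $N$. In every other case with $\gamma\neq0$, apart from finitely many values of $\tau_1$, we have $I=N^{o(1)}$.*

The onset is continuous. For $\gamma<0$ and $1/\lambda_0<\tau_1<1/\lambda$, outside the exceptional set,

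$$I=N^{1-\lambda\tau_1+o(1)}.$$

For the rates (2), with $\gamma<0$ and $\tau_1\le1/\lambda_0$, the exponent saturates at $2|\gamma|/(2+|\gamma|)$.

This information concerns which spines were stimulated. At time $(1+\varepsilon)\ln N/(2\mu_0)$, Eq. (15) shows that $MT\to0$ for every pattern. Yet by Theorem 2, the mutual information with the pattern is still $N^{1-(1+\varepsilon)\rho+o(1)}$.

### 6.3. Sparse stimulation is not always the most efficient.

Let $E$ be the total entropy production during $[0,T]$, which is the energy cost of Karbowski and Urban up to a fixed unit. For $q\ge3$ and $\kappa>\frac12$ we have $E\asymp NT=N^{1+o(1)}$.

For the upper bound, $E$ is the change of Shannon entropy, at most $N\ln q$, plus an entropy flow of at most $CNT$.

For the lower bound, apply the log-sum inequality to the entropy production of spine $i$. It is at least a sum of terms $(J-J')\ln(J/J')$, where $J,J'$ are opposite probability fluxes with only the two neighbors specified. By positivity these fluxes are $\asymp1$, so each term is at least $c\ln^2(J/J')$. Around the cycle $0\to1\to2\to0$, the logarithms sum to

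$$\ln\frac{1+\gamma h_i}{1-\gamma h_i}+\text{a term independent of the neighbors}.$$

This cannot be small for both $h_i=0$ and $h_i=1$. Hence every spine produces entropy at rate at least $c$.

The efficiency is therefore $I/E=N^{\alpha-1+o(1)}$ in cases (a)–(c). The exponent (14) tends to $\frac12$ as $\kappa\downarrow\frac12$, and its slope in $\kappa$ is $1-2\rho$. For $\kappa\le\frac12$, Eq. (12) limits the information to $N^{1/2+o(1)}$ at all times.

For cooperating spines $\rho=1$, so the best exponent is $\frac12$, approached at $p\approx N^{-1/2}$. For the rates (2), however, $\rho<\frac12$ exactly when

$$\gamma<-\tfrac23\qquad\text{and}\qquad\tau_1<\frac1{2\lambda}.$$

In that regime, a fixed fraction $p$ gives larger $I$ and $I/E$ than any fraction with $\frac12<\kappa<1$.

## 7. Summary and Discussion.

For monotone rings that forget exponentially, and $\frac12<\kappa\le1$, we have shown the following.

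(i) Cooperating spines retain $p^{-1}N^{o(1)}$ bits at the memory time. The exponent does not depend on the coupling strength or on the amplitude and duration of the stimulus.

(ii) Competing spines retain polynomially more when $\lambda\tau_1<1$. A random pattern excites the slowest, alternating component of the dendrite, which cancels in the mean state.

(iii) For the rates (2), competition beyond $\gamma=-2/3$ reverses the advantage of sparse stimulation when the stimulus is short.

The first two results agree qualitatively with the numerical trends of Karbowski and Urban. The third shows that the sparse optimum of $I/E$, which they observed for both signs of $\gamma$, does not hold for all rates in their model.

The results have limits. They determine exponents as $N\to\infty$, and do not give prefactors at $N=1000$. For general competing spines with $\tau_1\le1/\lambda_0$, we prove only the lower bound on $I$. The unmodified empirical rates violate one inequality in (M), namely $v_{0,3}\le v_{0,2}$, so the theorems do not cover them. Finally, we do not know whether (M) implies (F) for every $|\gamma|<1$.

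## Appendix A: Rates that satisfy the assumptions.

Let $\mathcal L$ be the unstimulated generator. For a strictly increasing function $\phi$ of the state, put

$$\ell(s)=\sum_lv_{l,s}[\phi(l)-\phi(s)],\qquad b(s)=\sum_lv_{l,s}|\phi(l)-\phi(s)|.$$

Then $\mathcal L\phi(s_i)=\ell(s_i)+\gamma h_ib(s_i)$.

For the rates (2), (M) is immediate. Taking $\phi(s)=s$ gives

$$\mathcal Ls_i=v(q-1-2s_i)+\tfrac12v\gamma(s_{i-1}+s_{i+1}).$$

Up to additive constants, $S$ and $G$ are therefore eigenfunctions. Their decay rates are $\lambda_0=v(2-\gamma)$ and $\lambda=v(2-|\gamma|)$.

For general monotone rates, write $\partial_kg=g(k+1)-g(k)$. Then (F) holds if

$$\partial_k\ell+\gamma h(l)\,\partial_kb+|\gamma|\,b(l)\,\partial_kh<0\qquad\text{for all }k,l.\tag{17}$$

To see this, let $H=\sum_j\sigma_j\phi(s_j)$, and take an edge at $i$ between states $k$ and $k+1$. The increment $\nabla_e\mathcal LH$ is the average of the left side of (17) over $l=s_{i-1}$ and $l=s_{i+1}$. Thus $\nabla_e\mathcal LH\le-c\nabla_eH$. Summing along increasing chains of edges shows that $\mathbb E[H(Y_t)-H(X_t)]$ decays exponentially for ordered copies, which is (F).

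The empirical sizes give $\partial h\approx(0.475,\,0.278,\,0.248)$. With $v_{0,3}$ lowered, the rates in units of $10^{-3}\,\mathrm{min}^{-1}$ are as follows, and they satisfy (M).

| from \ to | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| 0 | – | 65 | 7 | 1 |
| 1 | 19 | – | 3 | 8 |
| 2 | 15 | 61 | – | 15 |
| 3 | 15 | 49 | 9 | – |

For $\gamma>0$, take $\phi=(0,1,2,3)$. Then $\partial\ell=(-82,-76,-76)$ and $b=(82,38,106,152)$. The remaining terms of (17) are at most $\gamma\,(73,111,84)$, so (17) holds for $\gamma\le2/3$.

For $\gamma<0$, take $\phi=(0,3,4,5)$. Then $\partial\ell=(-266,-68,-76)$ and $b=(228,76,136,182)$. The remaining terms are at most $|\gamma|\,(261,64,57)$, so (17) holds for all $-1<\gamma<0$.

## Appendix B: Relaxation of a short ring.

In this appendix, $\pi$ is the stationary distribution of an even ring of length $L$, and $U_t(x,z)$ is its transition probability. We first show that for every $\varepsilon'>0$ there is $u$ such that, for all large $L$,

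$$U_u(x,z)\le e^{\varepsilon'L}\pi(z)\qquad\text{for all }x,z.\tag{18}$$

Let $\delta>0$ be small and $\|y-y'\|\le3\delta L$. One suitable mark at each differing spine, and no other marks, gives

$$U_\delta(y,y')\ge e^{-2\Lambda\delta L}(c\delta)^{3\delta L}\ge e^{-\varepsilon'L/2}.$$

By stationarity,

$$\pi\{y:\|y-y'\|\le3\delta L\}\le e^{\varepsilon'L/2}\pi(y').\tag{19}$$

Use (4) to choose $u_0$ with $qM_L(u_0)\le\delta$. Divide time into intervals of length $u_0$. Call an interval *good* if the two extreme configurations, started at its beginning, end within distance $3\delta L$. This distance is a difference of two values of $G$, and its mean is at most $\delta L$. By Lemma 4, the interval is good except with probability $2e^{-c\delta^2L}$.

The intervals are independent, and $\min\pi\ge c^L$. So there is a fixed $m$ such that the first $m$ intervals all fail with probability at most $\min\pi$. Put $u=mu_0$.

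Run $X$ from $x$ together with a stationary copy. If interval $k$ is good, the two copies are within distance $3\delta L$ at its end. By (19),

$$\mathbb P(\text{interval }k\text{ is good},\ X_{ku_0}=y')\le e^{\varepsilon'L/2}\pi(y').$$

By the Markov property and stationarity, the same bound holds with $X_u$ in place of $X_{ku_0}$. Thus $U_u(x,z)\le(1+me^{\varepsilon'L/2})\pi(z)$, which proves (18).

*Proof of Lemma 5.* Choose $\varepsilon'$ with $e^{\varepsilon'L}\le N^\varepsilon$, and take $u$ from (18). Put $R(t)=\|g_t-1\|_\infty$. By (7),

$$\pi(z)[g_t(z)-1]=\int_0^t2f(\tau)\,\langle K^aU_{t-\tau}1_z\rangle_\tau\,d\tau.$$

We bound the average in two ways. If $t-\tau\ge u$, then (3) and (18) give

$$|\langle K^aU_{t-\tau}1_z\rangle_\tau|\le CL\,e^{-\lambda(t-\tau)}N^\varepsilon\pi(z).$$

Next, for any $\Phi\ge0$ we have $|K^a\Phi(x)|\le\sum_yw(x\to y)[\Phi(y)+\Phi(x)]$, with the unstimulated rates. By stationarity, the two terms have the same mean under $\pi$, so $\pi(|K^a\Phi|)\le CL\,\pi(\Phi)$. Hence, for every $\tau\le t$,

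$$|\langle K^aU_{t-\tau}1_z\rangle_\tau|\le CL\,[1+R(\tau)]\,\pi(z).$$

The second bound and Gronwall's inequality give $R\le e^{CL}\le N^C$ at all times. Now use the first bound for $\tau\le t-u$ and the second for the rest:

$$R(t)\le CLN^\varepsilon\psi(t)+CLe^{-\beta t}\sup_{t-u\le\tau\le t}R(\tau).$$

For $t\ge\varepsilon\ln N$, iterate this inequality a fixed number $k$ of times, using $\psi(\tau)\le e^{\lambda(t-\tau)}\psi(t)$. We get

$$R(t)\le CLN^\varepsilon\psi(t)+N^{C-k\beta\varepsilon/2},$$

where the exponent $C$ does not depend on $k$. Since $\psi(t)\ge cN^{-\mu B}$, the last term is negligible for large $k$. ∎
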